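\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip,enumitem}
\usepackage[margin=0.94in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\setlist{nosep}
\usepackage{float}
\floatstyle{boxed}
\newfloat{boxedalgorithm}{tbp}{loa}
\floatname{boxedalgorithm}{Algorithm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\SYT}{SYT}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
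\newcommand{\Log}{\mathsf{L}}
\newcommand{\BQL}{\mathsf{BQL}}
\newcommand{\Qone}{\mathsf{BQNC}^1}
\newcommand{\Qzero}{\mathsf{BQNC}^0_f}
\newcommand{\task}[1]{\textsc{#1}}

\title{Schur Sampling and the Fourier Transform over $S_n$ Are\\ Logspace-Complete under Constant-Depth\\ Quantum Reductions with Fan-Out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the circuit depth of Schur sampling and show that it is governed by a classical problem: multiplying $n$ permutations of $n$ points, which is complete for deterministic logarithmic space $\Log$. We use non-uniform quantum reductions of polynomial size and constant depth, with fan-out gates and inverse-polynomial error. Under these reductions, multiplying permutations is equivalent to weak Schur sampling and to the Jucys--Murphy measurement, both in unrestricted local dimension. It is also equivalent to the quantum Fourier transform over $S_n$, and to the Schur transform with its unitary-group register kept inside the tensor space. Hence each of these operations has polynomial-size circuits of logarithmic depth if and only if $\Log\subseteq\Qone$, and of constant depth with fan-out if and only if $\Log\subseteq\Qzero$. Squared logarithmic depth always suffices. The proof also gives a reduction of the same kind from quantum logarithmic space to $\Log$, so that $\BQL\subseteq\Qone$ if and only if $\Log\subseteq\Qone$.
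\end{abstract}

\section{Introduction}

\emph{Schur sampling} measures how a state of $n$ registers, each of dimension $d$, transforms when the registers are permuted. Its weak form returns a Young diagram $\lambda$. A finer form, the \emph{Jucys--Murphy measurement}, returns a standard Young tableau of shape $\lambda$. These measurements, and the Schur transform and symmetric-group Fourier transform that implement them, underlie spectrum estimation and sample-optimal tomography \cite{KW,OW}.

Hung and Tsai \cite{HT} recently gave two algorithms that test whether $n$ unknown pure states are approximately identical. One runs swap tests in constant depth. The other uses the Jucys--Murphy measurement, and for a fixed tolerance below $1/4$ it attains the optimal sample complexity, in depth $\tilde O(\min\{n^4,nd^4\})$. Both extract their information from transpositions of the same registers. This raises the question of what separates the Jucys--Murphy measurement from a layer of swap tests.

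For the cyclic group of order $2^n$, the Fourier transform can be approximated in depth $O(\log n)$, by Cleve and Watrous \cite{CW}, and in constant depth with fan-out gates, by H{\o}yer and \v{S}palek \cite{HS}. For $S_n$, Bruinsma, Grinko, and Ozols \cite{BGO} implement Beals's algorithm \cite{Beals} in size and depth $\tilde O(n^3)$; see \cite{NewQFT} for later work on its cost. The Schur transform bound quoted above comes from \cite{BCH,Burchardt}, and a parallel construction for $d=2$ appears in \cite{SU2}. Nehoran, Slote, and Yuen \cite{NSY} parallelize arbitrary unitaries, using a number of ancillas that would here be exponential in $n$. These results are all upper bounds. We look for a matching hardness result as well, in the following sense.

\begin{definition}[Constant-depth reduction]\label{dfn:red}
A task $A$ \emph{reduces} to a task $B$ if, for every $\delta\in(0,1/2)$, a circuit of polynomial size and constant depth performs $A$ with error $\delta$. The circuit may use one-qubit gates, fan-out gates, and calls to a circuit for $B$ and to its inverse. It must work with any circuit for $B$ of sufficiently small inverse-polynomial error. Here \emph{polynomial} means polynomial in $\Lambda:=(n+\log d)/\delta$, with $d=2$ for tasks that have no local dimension. Two tasks are \emph{equivalent} if each reduces to the other.
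\end{definition}

Circuit families need not be uniform, and may use ancillas and all-to-all connectivity. Errors are defined in Section~\ref{sec:circuits}. The class $\Qone$ consists of the languages decided with bounded error by polynomial-size, logarithmic-depth circuits of one- and two-qubit gates. The class $\Qzero$ is defined in the same way with constant depth and fan-out gates.

\subsection{Our results}

We consider six tasks. The notation is explained in Section~\ref{sec:reps}.
\begin{itemize}
\item \task{Perm}: given $\pi_1,\dots,\pi_n\in S_n$, output $\pi_n\cdots\pi_1$.
\item \task{Weak}: measure the Young diagram $\lambda$ on $(\C^d)^{\otimes n}$.
\item \task{JM}: measure the standard tableau $S$ on $(\C^d)^{\otimes n}$.
\item \task{Fourier}: apply the Fourier transform over $S_n$ in Young's orthogonal basis.
\item \task{Schur}: apply the Schur transform on $(\C^d)^{\otimes n}$ in the tensor form \eqref{eq:schur}. The tableau is written out, and the unitary-group register is a fixed copy of the Weyl module inside $(\C^d)^{\otimes n}$.
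\item \task{Evolve}: apply $\ket H\ket\psi\mapsto\ket H\,e^{\ii H}\ket\psi$, where $H$ is an $n\times n$ Hermitian matrix with $n$-bit entries and $\|H\|\le n$.
\end{itemize}

\begin{theorem}[Main theorem]\label{thm:main}
These six tasks are equivalent in the sense of Definition~\ref{dfn:red}.
\end{theorem}

The task \task{Perm} is complete for $\Log$ \cite{CM,IL}. Thus, with fan-out, the only source of depth in the Fourier transform over $S_n$ is reversible logspace computation, and every implementation must be able to carry out such computation.

\begin{corollary}[Depth]\label{cor:depth}
For each of the six tasks and for circuits of polynomial size:
\begin{enumerate}[label=(\roman*)]
\item depth $O(\log^2\Lambda)$ suffices with one- and two-qubit gates;
\item depth $O(\log\Lambda)$ suffices with these gates if and only if $\Log\subseteq\Qone$;
\item constant depth suffices with fan-out if and only if $\Log\subseteq\Qzero$.
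\end{enumerate}
\end{corollary}

So the theorems of \cite{CW,HS} extend to $S_n$, at inverse-polynomial error, exactly when these inclusions hold. We know of no proof or refutation of either inclusion. Hardness already holds for a circuit that only samples $\lambda$, on pure product states with $d\le n$, to total variation distance $1/4$ (Theorem~\ref{thm:hard}). In particular it holds for the usual Schur transform with Gelfand--Tsetlin labels.

The equivalence also has a consequence that does not mention representation theory. Let $\BQL$ denote bounded-error quantum logarithmic space, in which one can approximately invert well-conditioned matrices \cite{TaShma}.

\begin{corollary}[Quantum and classical logspace]\label{cor:bql}
Every language in $\BQL$ reduces to \task{Perm}. Hence $\BQL\subseteq\Qone$ if and only if $\Log\subseteq\Qone$, and likewise for $\Qzero$.
\end{corollary}

\subsubsection{From permutations to the Fourier transform}

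Most of the work lies in reducing \task{Fourier} to \task{Perm}. There are four steps.

First, we perform the Jucys--Murphy measurement by a long nonadaptive sequence of random swap tests (Section~\ref{sec:jm}). Random swap tests were used to measure total spin in \cite{FHS,BHPM}, and swap-based Schur sampling of qudits appears in \cite{BJPM,Anti}. Our sequence is a single controlled permutation, so one call to \task{Perm} computes all of it.

Second, measuring a Jucys--Murphy element lets us evolve under it for a long time at no extra depth. This gives a parallel form of the density matrix exponentiation of Lloyd, Mohseni, and Rebentrost \cite{LMR}, and with it well-conditioned linear algebra (Section~\ref{sec:linalg}).

Third, we move the state of the Weyl register into ancillas, leaving the highest-weight vector behind (Section~\ref{sec:reset}). We start from the observation of Shojaee et al.\ \cite{Shojaee} and Jackson \cite{Jackson} that isotropic weak measurements collapse an irreducible representation onto a rotated highest-weight vector. The rotation is determined by a long matrix product, whose condition number is too large for the second step. We prove that the part of the rotation we need can nevertheless be read, with high probability, from a well-conditioned least-squares problem.

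Fourth, the reset lets two Fourier basis vectors trade one of their indices. We use this to assemble any Fourier basis vector from $n-1$ entangled pairs prepared independently, as in a valence-bond state (Section~\ref{sec:fourier}). Preparing these vectors and recognizing them gives the transform, following Kitaev \cite{Kitaev} and \cite{CW}.

\subsection{Discussion}

The theorem has several limitations. The calls to \task{Perm} are made in superposition, so they cannot simply be delegated to a classical processor. The size is polynomial in $1/\delta$, with large exponents that we have not optimized. Hardness of the tasks on $(\C^d)^{\otimes n}$ uses a local dimension that grows with $n$, and we do not classify fixed $d$. Hardness also concerns the measurement used in \cite{HT}; it gives no lower bound for identity testing itself.

Our upper bound for \task{Schur} does not compress the Weyl register into Gelfand--Tsetlin labels. We leave open whether that compression reduces to \task{Perm}. There is no such qualification for \task{Fourier}, which is the standard transform, including its signs.

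\section{Preliminaries}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Local dimensions are powers of two, $n\ge2$, and $D$ is the least power of two with $D\ge n$.

\subsection{Tableaux and representations}\label{sec:reps}

The facts in this subsection are standard \cite{JK,Harrow}. For $\lambda\vdash n$, let $\SYT(\lambda)$ be the set of standard tableaux of shape $\lambda$, and let $f_\lambda=|\SYT(\lambda)|$. A tableau is stored as the list of positions of its entries, so its shape is found by counting. The content $\ct_S(i)$ is the column index of $i$ minus its row index. The contents determine $S$, since each diagonal is filled in increasing order. The tableaux $\row(\lambda)$ and $\col(\lambda)$ number the boxes row by row and column by column.

Young's orthogonal form $\kappa_\lambda$ acts on the Specht module $\mathrm{Sp}_\lambda$. For $\sigma_i=(i\ i{+}1)$,
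\begin{align}\label{eq:young}
\kappa_\lambda(\sigma_i)\ket S=r^{-1}\ket S+\sqrt{1-r^{-2}}\,\ket{\sigma_iS},\qquad r=\ct_S(i+1)-\ct_S(i).
\end{align}
The second coefficient vanishes when $\sigma_iS$ is not standard. Suppose that $\lambda\vdash k+1$ is obtained from $\mu\vdash k$ by adding a box. For $U\in\SYT(\mu)$, let $U^+$ be $U$ with $k+1$ in that box. Then $\ket U\mapsto\ket{U^+}$ intertwines $\kappa_\mu$ with the restriction of $\kappa_\lambda$ to $S_k$.

On $(\C^d)^{\otimes n}$, let $P(\pi)$ move register $i$ to position $\pi(i)$, and let $Q(u)=u^{\otimes n}$. Schur--Weyl duality identifies this space with $\bigoplus_\lambda\mathrm{Sp}_\lambda\otimes V^d_\lambda$, where $P$ acts on the first factor and $Q$ on the Weyl module $V_\lambda^d$. For $w\in V_\lambda^d$, write $\ket{S;w}\in(\C^d)^{\otimes n}$ for the vector identified with $\ket S\otimes w$. The \emph{tensor form} of the Schur transform is the isometry
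\begin{align}\label{eq:schur}
\ket{S;w}\longmapsto\ket S\otimes\ket{\row(\lambda);w},
\end{align}
whose first output is a computational basis state. It carries $P(\pi)Q(u)$ to $\kappa_\lambda(\pi)\otimes Q(u)$. The Jucys--Murphy operator $J_k=\sum_{j<k}P((j\ k))$ has eigenvalue $\ct_S(k)$ on $\ket{S;w}$. The sum $C_k=J_1+\dots+J_k$ commutes with $P(S_k)$.

The Fourier basis of $\C[S_n]$ consists of the orthonormal vectors
\begin{align}
\Phi_{S,T}=\sqrt{f_\lambda/n!}\sum_{g\in S_n}\bra S\kappa_\lambda(g)\ket T\,\ket g,\qquad S,T\in\SYT(\lambda).
\end{align}
The Fourier transform is $\Phi_{S,T}\mapsto\ket{S,T}$. Inversion $\ket g\mapsto\ket{g^{-1}}$ sends $\Phi_{S,T}$ to $\Phi_{T,S}$. We store $\ket g$ as $\ket{g(1),\dots,g(n)}\in(\C^D)^{\otimes n}$. Then $P(h)\ket g=\ket{gh^{-1}}$, which acts by $\kappa_\lambda(h)$ on the index $T$. By Schur's lemma there are vectors $w_S\in V^D_\lambda$ such that
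\begin{align}\label{eq:embed}
\Phi_{S,T}=\ket{T;w_S}\qquad\text{for all }T.
\end{align}
The same holds for $S_k$ with $k\le n$.

\subsection{Shallow circuits}\label{sec:circuits}

A circuit computes a function with error $\delta$ if it is correct on each input with probability at least $1-\delta$. It performs a measurement with error $\delta$ if, on every input state, its output distribution is within total variation distance $\delta$ of the correct one. Garbage is allowed in both cases. It implements an isometry, defined on a subspace, with error $\delta$ if it is within $\delta$ in operator norm of applying the isometry and returning all work qubits to zero.

A fan-out gate adds one bit to any number of others. We use three known results.
\begin{enumerate}[label=(F\arabic*)]
\item Polynomial-size constant-depth threshold circuits can be simulated cleanly by polynomial-size constant-depth circuits with fan-out \cite{HS,TT}.
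\item Every $q$-qubit state has a clean constant-depth preparation circuit with fan-out, of size $2^{O(q)}$ \cite{Rosenthal}. For $q=O(\log\Lambda)$ the state may depend on a control of $O(\log\Lambda)$ bits: run a controlled circuit for each control value on its own register, then move the selected register to the output.
\item Every language in $\Log$ reduces to \task{Perm} by projections \cite{IL}.
\end{enumerate}

A \emph{logspace gate} is $\ket x\ket y\mapsto\ket x\ket{y\oplus f(x)}$, where $f$ belongs to a fixed finite set of logspace-computable functions. We call a task \emph{$\Log$-shallow} if polynomial-size constant-depth circuits of one-qubit, fan-out, and logspace gates perform it with error $\delta$. By (F3) and uncomputation, an $\Log$-shallow task reduces to \task{Perm}.

Errors of isometries add. Hence $\Log$-shallow isometries are closed under inversion, constantly many compositions, and polynomially many parallel applications. If an injection $f$ and its inverse are computable in logspace, then $\ket x\mapsto\ket{f(x)}$ is $\Log$-shallow. So is multiplication by a phase whose angle is computable in logspace. Polynomial-size tables can be hard-wired. The uniform superposition over $S_k$, or over a given Young subgroup, is $\Log$-shallow: prepare the digits of the inversion table by (F2) and convert them to a permutation.

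\begin{lemma}[Coherent measurement]\label{lem:coherent}
If a circuit performs a projective measurement $\{M_x\}$ with error $\delta$, then running it, copying the outcome, and undoing it implements $\sum_xM_x\otimes\ket x$ with error $2\sqrt\delta$.
\end{lemma}
\begin{proof}
Let $\{M'_x\}$ be the POVM of the circuit. For all signs $s_x$ we have $\|\sum_xs_x(M_x'-M_x)\|\le2\delta$. On a unit input $\psi$, the inner product of the ideal and actual outputs is
\[
\sum_x\bra\psi M_xM'_x\ket\psi=\E_s\bra\psi\Big(\sum_xs_xM_x\Big)\Big(\sum_xs_xM'_x\Big)\ket\psi,
\]
where the signs are independent and uniform. Its real part is at least $1-2\delta$.
\end{proof}

The next lemma is a coherent form of parallel repetition, in the spirit of the convex-split lemma \cite{ADJ}.

\begin{lemma}[Clean postselection]\label{lem:post}
Suppose that $\ket x\mapsto\ket x\ket{\phi_x}$ is $\Log$-shallow, where $\ket{\phi_x}=\sqrt{p_x}\ket{\gamma_x}\ket1+\sqrt{1-p_x}\ket{\gamma'_x}\ket0$ with unit vectors $\gamma_x,\gamma'_x$ and $1/p_x$ polynomially bounded. Then $\ket x\mapsto\ket x\ket{\gamma_x}$ is $\Log$-shallow.
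\end{lemma}
\begin{proof}
Fix $x$ and prepare $m$ copies of $\phi$, with $m$ a power of two. Let $c$ be the number of flags equal to $1$. Append the uniform superposition over their positions: prepare a uniform element of $[c]$ by (F2), convert this rank to a position, and uncompute $c$. If $c=0$, append a fixed position.

Compare the result with the unit vector $(mp)^{-1/2}\sum_i\ket i\otimes F_i\ket\phi^{\otimes m}$, where $F_i$ projects flag $i$ onto $1$. Since $c$ is binomial, the squared distance is
\[
\E\big(1-\sqrt{c/(mp)}\big)^2\le\E\big(1-c/(mp)\big)^2\le1/(mp).
\]
In the comparison vector, swapping copies $1$ and $i$ leaves the product of a uniform index, $\ket\gamma\ket1$, and $\ket\phi^{\otimes(m-1)}$. Unprepare everything except $\ket\gamma$. The bound is uniform in the control $x$, so it holds in operator norm.
\end{proof}

\section{The Jucys--Murphy measurement from swap tests}\label{sec:jm}

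A \emph{test of level $k$} draws $(i,j)\in[D]^2$ uniformly. It sets $\tau=(i\ j)$ if $i<j\le k$ and $\tau=\mathrm{id}$ otherwise, and measures the observable $P(\tau)$, with outcome $\pm1$. The average observable is
\begin{align}
O_k=I+D^{-2}\Big(C_k-\tbinom k2I\Big).
\end{align}

\begin{boxedalgorithm}[H]
\caption{Parallel Jucys--Murphy measurement.}\label{alg:jm}
\textbf{Input:} A state on $(\C^d)^{\otimes n}$ and an error $\delta$.\quad \textbf{Output:} A standard tableau.
\begin{enumerate}
\item Set $m=\lceil8D^4\log(2n/\delta)\rceil$. Draw $\tau_1,\dots,\tau_N$ independently: first $m$ tests of level $2$, then $m$ of level $3$, and so on up to level $n$.
\item Prepare a uniform superposition of $b\in\{0,1\}^N$, and apply $P(\tau_N^{b_N}\cdots\tau_1^{b_1})$ to the input.
\item Measure each qubit $b_t$ in the Hadamard basis, obtaining $s_t\in\{\pm1\}$.
\item Round the mean outcome at level $k$ to a multiple of $D^{-2}$ and read off the value of $C_k$. Return the tableau whose contents are the differences $C_k-C_{k-1}$, if there is one.
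\end{enumerate}
\end{boxedalgorithm}

\begin{theorem}\label{thm:jm}
The task \task{JM} is $\Log$-shallow, and so is the isometry $\ket{S;w}\mapsto\ket{S;w}\ket S$.
\end{theorem}
\begin{proof}
The controlled permutation in Step 2 is a bijection on basis states, computable in logspace in both directions. Hence the algorithm is $\Log$-shallow.

Steps 2 and 3 are equivalent to performing the tests in order, with Kraus operators $(I+s_tP(\tau_t))/2$. If $Z$ is a polynomial in $C_k,\dots,C_n$, then $Z$ commutes with every test of level $k$, so
\[
\E_\tau\Big[\frac{I+sP(\tau)}2\,Z\,\frac{I+sP(\tau)}2\Big]=Z\,\frac{I+sO_k}2.
\]
Apply this identity from the last test to the first. The POVM element of the string $s$ is $\prod_t(I+s_tO_{k(t)})/2$, where $k(t)$ is the level of test $t$. Thus $s$ can be simulated exactly by measuring $S$ and then drawing independent signs, whose means are the corresponding eigenvalues of the $O_{k(t)}$.

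These eigenvalues are multiples of $D^{-2}$. By Hoeffding's inequality, some rounding fails with probability at most $2ne^{-m/(8D^4)}\le\delta$. Lemma~\ref{lem:coherent} gives the second claim.
\end{proof}

\section{Linear algebra from the Jucys--Murphy measurement}\label{sec:linalg}

In this section matrices are written in a register, and have polynomial dimension and norm.

\begin{theorem}\label{thm:evolve}
The task \task{Evolve} is $\Log$-shallow.
\end{theorem}
\begin{proof}
Pad $H$ to a dimension $m$ that is a power of two, and let $\|H\|\le K$. The identity component of $H$ contributes a phase, so assume that $\tr H=0$. Write $H=K\sum_Xh_XX$ in the Pauli basis, where $|h_X|\le1$. Rounding each $h_X$ to $O(\log\Lambda)$ bits changes $e^{\ii H}$ by an inverse-polynomial amount of our choice.

Prepare a uniform superposition of the $m^2$ Pauli labels, compute $h_X$, and use (F2) to prepare a purification of $(I+h_XX)/m$. The resulting state $\phi$ purifies
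\[
\rho=\frac Im+\frac H{Km^3}.
\]
For $t=Km^3$, the operator $e^{\ii t\rho}$ equals $e^{\ii H}$ up to a fixed phase.

Place the $\rho$-registers of $N$ copies of $\phi$ in positions $1,\dots,N$, and the input in position $N+1$. Let $Z_j=P((j\ N{+}1))-\rho$, with $\rho$ acting on the input. The partial expectation of $Z_j$ in the $j$th copy of $\phi$ is zero. So for any unit input $\psi$, the vectors $Z_j(\phi^{\otimes N}\otimes\psi)$ are orthogonal, with squared norm $1-\bra\psi\rho^2\ket\psi\le1$. It follows that $\|(J_{N+1}/N-\rho)(\phi^{\otimes N}\otimes\psi)\|\le N^{-1/2}$. Duhamel's formula, with this bound applied to the inputs $e^{\ii t'\rho}\psi$, gives
\begin{align}
\big\|e^{\ii tJ_{N+1}/N}(\phi^{\otimes N}\otimes\psi)-\phi^{\otimes N}\otimes e^{\ii t\rho}\psi\big\|\le t/\sqrt N.
\end{align}
Take $N$ to be a large polynomial. To apply $e^{\ii tJ_{N+1}/N}$, compute the tableau by Theorem~\ref{thm:jm}, apply the phase $e^{\ii t\ct_S(N+1)/N}$, and uncompute the tableau. Finally, unprepare the copies of $\phi$.
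\end{proof}

\begin{corollary}[Products]\label{cor:product}
Given sufficiently accurate descriptions of polynomially many unitary matrices $u_1,\dots,u_N$, applying $u_N\cdots u_1$ is $\Log$-shallow. An error $\eta$ in the descriptions adds $O(N\eta)$ to the error.
\end{corollary}
\begin{proof}
Use Feynman's clock with the weights of Peres \cite{Peres}:
\[
H=\sum_{t=1}^N\sqrt{t(N+1-t)}\,\big(\ket t\bra{t-1}\otimes u_t+\ket{t-1}\bra t\otimes u_t^\dagger\big).
\]
On the vectors $\ket t\otimes u_t\cdots u_1\psi$, it acts as the sum of $N$ single-qubit bit flips acts on the Dicke states. Hence $e^{\ii\pi H/2}(\ket0\otimes\psi)=\ii^N\ket N\otimes u_N\cdots u_1\psi$. Remove the phase and clear the clock. Errors in the descriptions change $H$ by $O(N\eta)$.
\end{proof}

\begin{corollary}[Matrix functions]\label{cor:function}
Fix a real function $f$ on $[-K,K]$, where $K$, $\max|f|$, and the Lipschitz constant are polynomially bounded. An $\Log$-shallow circuit, given a Hermitian $H$ with $\|H\|\le K$, outputs $f(H)$ to accuracy $\delta$ with probability at least $1-\delta$. It may leave garbage.
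\end{corollary}
\begin{proof}
Extend $f$ by reflection to a $4K$-periodic function. A Fej\'er sum of polynomial degree approximates it uniformly within $\delta/2$, with coefficients bounded by $\max|f|$. It therefore suffices to estimate the entries of $e^{\ii\pi\ell H/(2K)}$, for polynomially many $\ell$, to inverse-polynomial accuracy. Run polynomially many Hadamard tests in parallel using Theorem~\ref{thm:evolve}, and average.
\end{proof}

Such estimates can be composed a constant number of times, because $\|f(H)-f(H')\|_F\le\mathrm{Lip}(f)\|H-H'\|_F$ for Hermitian $H,H'$.

\section{Resetting the Weyl register}\label{sec:reset}

Fix $\lambda\vdash k$ with $k\le n$, padded with zeros to length $D$. We work in $\mathrm{Sp}_\lambda\otimes V_\lambda^D\subseteq(\C^D)^{\otimes k}$. For a $D\times D$ matrix $Z$, let $\widehat Z$ be the sum of its actions on the $k$ registers, and put $E_{ab}=\widehat{\ket a\bra b}$.

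Let $v_\lambda$ be a unit highest-weight vector, and let $\Pi$ project onto $\mathrm{Sp}_\lambda\otimes v_\lambda$. The range of $\Pi$ is the common kernel of the $E_{ab}$ with $a<b$, and $\Pi E_{ab}\Pi=\delta_{ab}\lambda_a\Pi$. Call $j$ a \emph{descent} if $\lambda_j>\lambda_{j+1}$. The descents cut $[D]$ into blocks, and a block-diagonal unitary multiplies $v_\lambda$ by a phase.

\begin{theorem}[Reset]\label{thm:reset}
For every $\delta$ there are linear contractions $\mathcal E_\lambda$ from $V^D_\lambda$ to an ancilla space such that a polynomial-size constant-depth circuit of one-qubit, fan-out, and logspace gates approximates
\[
\ket\lambda\ket{S;w}\longmapsto\ket\lambda\ket{S;v_\lambda}\otimes\mathcal E_\lambda w
\]
within $\delta$ in operator norm. The map $\mathcal E_\lambda$ does not depend on $S$.
\end{theorem}

Let $\theta$ be an inverse power of $16$ with $\theta\le(\delta/2D)^c$, chosen as large as possible, where $c$ is a sufficiently large constant. Set $N=\theta^{-9/4}$. The notation $O^*$ hides fixed polynomials in $D$ that do not depend on $\theta$ or $c$.

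\begin{boxedalgorithm}[H]
\caption{Reset of the Weyl register.}\label{alg:reset}
\textbf{Input:} The label $\lambda$ and a state in $\mathrm{Sp}_\lambda\otimes V_\lambda^D$.
\begin{enumerate}
\item For each $t\in[2N]$, prepare uniform superpositions of a Pauli matrix $X_t$ on $\C^D$, the identity included, and of a sign $b_t$.
\item Apply $e^{\ii\theta b_{2N}X_{2N}}\cdots e^{\ii\theta b_1X_1}$ to each of the $k$ registers (Corollary~\ref{cor:product}).
\item Apply $\ket b\mapsto2^{-1/2}\sum_{s=\pm1}e^{-\ii\pi sb/4}\ket s$ to each sign. Call $(X_t,s_t)_{t\le 2N}$ the \emph{record}.
\item From $\lambda$ and a copy of the record, estimate the unitary $u'$ of Lemma~\ref{lem:frame}.
\item Apply $u'^\dagger$ to each of the $k$ registers (Corollary~\ref{cor:product}). Keep all ancillas.
\end{enumerate}
\end{boxedalgorithm}

The circuit is unitary, but to bound norms we may regard the record as measured. Steps 1--3 are then a sequence of weak measurements. Each $X_t$ is uniform, and the outcome $s_t$ has Kraus operator
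\[
K_t=2^{-1/2}\big(\cos\theta\widehat X_t+s_t\sin\theta\widehat X_t\big).
\]
All the estimates below hold for every unit input $\psi$.

\subsection{Convergence in a moving frame}

Put $A_t=I+s_t\theta X_t$. Let $u_t$ be the unitary factor in the QR decomposition of $A_t\cdots A_1$, where the triangular factor is upper triangular with positive diagonal, and let $u_0=I$. Define
\[
Y_t=u_{t-1}^\dagger X_tu_{t-1},\qquad Z_t=s_t\theta Y_t.
\]
The Pauli matrices are an orthogonal basis, so conditionally on the past $Y=Y_t$ satisfies
\begin{align}\label{eq:iso}
Y^2=I,\qquad\E\big[\,\overline{Y_{ab}}\,Y_{a'b'}\big]=\delta_{aa'}\delta_{bb'}/D.
\end{align}

For a small Hermitian $Z$, write $I+Z=u(Z)r(Z)$ for its QR decomposition, and set
\[
M(Z)=Q(u(Z))^\dagger(\cos\widehat Z+\sin\widehat Z).
\]
Since $A_tu_{t-1}=u_{t-1}(I+Z_t)$, we have
\begin{align}\label{eq:frame}
u_t=u_{t-1}u(Z_t),\qquad u_t^\dagger A_tu_{t-1}=r(Z_t),\qquad Q(u_t)^\dagger K_tQ(u_{t-1})=2^{-1/2}M(Z_t).
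\end{align}
Let $\psi_t$ be the normalization of $Q(u_t)^\dagger K_t\cdots K_1\psi$, and let $\epsilon_t=\|(I-\Pi)\psi_t\|$.

We will expand in $Z$. Let $\up(\cdot)$ keep the strictly upper triangular part of a matrix and half of its diagonal. The equation $r^\dagger r=(I+Z)^2$ says that $y=r-I$ solves $y=\up(2Z+Z^2-y^\dagger y)$. For $\|Z\|\le\theta$, the right side is a contraction on a ball of radius $O^*(\theta)$. Iterating it gives second-order expansions of $r$, and hence of $r^{-1}$, $u=(I+Z)r^{-1}$, and $M$, with remainders $O^*(\theta^3)$. The linear term of $r$ is $B(Z)=\up(2Z)$, and that of $u$ is the anti-Hermitian matrix $Z-B(Z)$. Therefore
\begin{align}
M(Z)=I+\widehat{B(Z)}+M_2(Z)+O^*(\theta^3),
\end{align}
where $M_2$ is a real-quadratic map.

\begin{lemma}[Convergence]\label{lem:converge}
For $N\le t\le2N$ we have $\E\,\epsilon_t^2=O^*(\theta)$.
\end{lemma}
\begin{proof}
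Consider the height $H=\sum_aa(E_{aa}-\lambda_aI)$. Every weight other than $\lambda$ is obtained from $\lambda$ by subtracting positive roots, so
\[
I-\Pi\preceq H\preceq D^2(I-\Pi).
\]
Write $B=B(Y)$. The identity $\frac12\sum_sM(s\theta Y)^\dagger M(s\theta Y)=I$ gives $M_2(Y)+M_2(Y)^\dagger=-\widehat B^\dagger\widehat B$.

The average $\E M_2(Y)$ depends only on the second moments \eqref{eq:iso}, which are invariant under conjugation. For a diagonal unitary $z$ we also have $M(zZz^\dagger)=Q(z)M(Z)Q(z)^\dagger$. Hence $\E M_2(Y)$ commutes with every such $Q(z)$, and so with $H$. Using $[H,E_{ab}]=(a-b)E_{ab}$ and \eqref{eq:iso}, we obtain
\begin{align}
\E\,\tfrac12\sum_sM(s\theta Y)^\dagger HM(s\theta Y)
&=H+\theta^2\,\E\,\widehat B^\dagger[H,\widehat B]+O^*(\theta^3)\notag\\
&=H-\frac{4\theta^2}D\sum_{a<b}(b-a)E_{ab}^\dagger E_{ab}+O^*(\theta^3).\label{eq:drift}
\end{align}

Next, the commutation relations give
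\[
2\sum_{a<b}E_{ab}^\dagger E_{ab}=\sum_{a,b}E_{ab}E_{ba}-\sum_aE_{aa}^2-\sum_{a<b}(E_{aa}-E_{bb}).
\]
The first sum on the right equals $kD+2C_k$. Thus the terms on the right commute and have integer spectra. The left side is positive semidefinite, with kernel equal to the range of $\Pi$, so it is at least $I-\Pi\succeq H/D^2$. By \eqref{eq:frame} and \eqref{eq:drift},
\[
\E\bra{\psi_t}H\ket{\psi_t}\le(1-2\theta^2/D^3)\,\E\bra{\psi_{t-1}}H\ket{\psi_{t-1}}+O^*(\theta^3).
\]
Iterating gives $\E\epsilon_t^2\le D^2e^{-2\theta^2t/D^3}+O^*(\theta)$. For $t\ge N$ we have $\theta^2t\ge\theta^{-1/4}$, so the first term is at most $\theta$.
\end{proof}

\subsection{Recovering the frame by least squares}

Lemma~\ref{lem:converge} shows that applying $Q(u_{2N})^\dagger$ would complete the reset. We cannot obtain $u_{2N}$ by applying Corollary~\ref{cor:function} to $A_{2N}\cdots A_1$, since we have no polynomial bound on its condition number. However, $u_{2N}$ is needed only up to a block-diagonal factor. Let $p_j$ project onto the first $j$ coordinates. It suffices to find
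\[
F_j=u_{2N}\,p_j\,u_{2N}^\dagger\qquad\text{for each descent }j.
\]

Fix a descent $j$, write $F=F_j$, and define, for $N\le t\le2N$,
\begin{align}
\beta=1+\theta^2\Big(1+\frac{4(\lambda_j-j)-2}D\Big),\qquad G_t=\beta^{-(2N-t)/2}A_{2N}\cdots A_{t+1}.
\end{align}
The scale $\beta$ is chosen to lie between the growth rates on the range of $F$ and on its complement.

\begin{lemma}[Separation of rates]\label{lem:rates}
With probability $1-O^*(\theta^{1/4})$,
\begin{align}\label{eq:rates}
\sum_{t=N}^{2N}\Big(\|(I-F)G_t\|^2+\|G_t^{-1}F\|^2\Big)\le\theta^{-3}\qquad\text{and}\qquad\|(I-F)G_N\|^2\le\theta^{20}.
\end{align}
\end{lemma}
\begin{proof}
Condition on the record before time $t$, and write $Z=Z_t$ and $r=r(Z_t)$. Given $Y$, the mean of $s_t$ is
\[
\bra{\psi_{t-1}}\sin2\theta\widehat Y\ket{\psi_{t-1}}=2\theta\sum_a\lambda_aY_{aa}+O^*(\theta\epsilon_{t-1}+\theta^3).
\]
By \eqref{eq:iso}, it follows that $\E Z=(2\theta^2/D)\operatorname{diag}(\lambda)+O^*(\theta^2\epsilon_{t-1}+\theta^4)$.

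Split matrices into blocks of sizes $j$ and $D-j$. The upper right blocks of $r$ and $r^{-1}$ are $2Z_{12}$ and $-2Z_{12}$, up to $O^*(\theta^2)$. Taking diagonal blocks in $r^\dagger r=(I+Z)^2$ and $r^{-1}(r^{-1})^\dagger=(I+Z)^{-2}$ gives
\begin{align*}
r_{22}^\dagger r_{22}&=(1+\theta^2)I+2Z_{22}-4Z_{12}^\dagger Z_{12}+O^*(\theta^3),\\
r_{11}^{-1}(r_{11}^{-1})^\dagger&=(1+3\theta^2)I-2Z_{11}-4Z_{12}Z_{12}^\dagger+O^*(\theta^3).
\end{align*}
By \eqref{eq:iso}, $\E Z_{12}^\dagger Z_{12}=\theta^2(j/D)I$ and $\E Z_{12}Z_{12}^\dagger=\theta^2(1-j/D)I$. Up to errors $O^*(\theta^2\epsilon_{t-1}+\theta^3)$, the expectations of the two matrices are therefore at most
\[
1+\theta^2\Big(1+\frac{4(\lambda_{j+1}-j)}D\Big)\qquad\text{and}\qquad1-\theta^2\Big(1+\frac{4(\lambda_j-j)}D\Big),
\]
respectively. Since $\lambda_{j+1}\le\lambda_j-1$, there is $K=O^*(1)$ such that
\begin{align}\label{eq:onestep}
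\beta^{-1}\,\E\,r_{22}^\dagger r_{22}\preceq e^{-\theta^2/D+K\theta^2\epsilon_{t-1}}I,\qquad
\beta\,\E\,r_{11}^{-1}(r_{11}^{-1})^\dagger\preceq e^{-\theta^2/D+K\theta^2\epsilon_{t-1}}I.
\end{align}

Let $\Xi_t=\|(I-F)G_t\|_F^2+\|G_t^{-1}F\|_F^2$. By \eqref{eq:frame} and triangularity,
\[
\Xi_t=\beta^{-(2N-t)}\big\|r(Z_{2N})_{22}\cdots r(Z_{t+1})_{22}\big\|_F^2
+\beta^{2N-t}\big\|r(Z_{t+1})_{11}^{-1}\cdots r(Z_{2N})_{11}^{-1}\big\|_F^2.
\]
Put $\Sigma=K\theta^2\sum_{t=N}^{2N-1}\epsilon_t$. Apply \eqref{eq:onestep} successively at times $2N,\dots,t+1$, each time cancelling the error with the matching factor of $e^{-\Sigma}$. This gives
\[
\E\big[e^{-\Sigma}\,\Xi_t\big]\le D\,e^{-\theta^2(2N-t)/D}.
\]
The sum of these bounds over $t$ is $O^*(\theta^{-2})$, and the bound at $t=N$ is at most $\theta^{21}$. By Lemma~\ref{lem:converge}, $\E\Sigma=O^*(\theta^2N\theta^{1/2})=O^*(\theta^{1/4})$. Markov's inequality shows that $\Sigma\le1$ except with probability $O^*(\theta^{1/4})$. Two more applications, to $e^{-\Sigma}\sum_t\Xi_t$ and to $e^{-\Sigma}\Xi_N$, give \eqref{eq:rates}.
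\end{proof}

\begin{lemma}[Frame recovery]\label{lem:frame}
There is an $\Log$-shallow circuit with the following property. Given $\lambda$ and the record, with overall probability $1-O^*(\theta^{1/4})$ it outputs a matrix within $\theta^{1/4}$ of a unitary $u'$ for which $u_{2N}^\dagger u'$ is block diagonal.
\end{lemma}
\begin{proof}
By a union bound we may assume \eqref{eq:rates} for all descents. Fix one. For $x=(x_N,\dots,x_{2N})$ with $x_t\in\C^D$, define
\[
(\mathcal Bx)_t=x_t-\beta^{-1/2}A_tx_{t-1},\qquad N<t\le2N.
\]
Let $\mu=\theta^{23}$, and let $R$ be the last $D\times D$ diagonal block of $\mu(\mathcal B^\dagger\mathcal B+\mu)^{-1}$. Then $0\preceq R\preceq I$, and
\[
\langle y,Ry\rangle=\max_{x\ne0}\frac{\mu\,|\langle y,x_{2N}\rangle|^2}{\|\mathcal Bx\|^2+\mu\|x\|^2}.
\]

Let $y$ be a unit vector. If $Fy=y$, take $x_t=G_t^{-1}y$. Then $\mathcal Bx=0$ and $\|x\|^2\le\theta^{-3}$, so $\langle y,Ry\rangle\ge\theta^3$. If $Fy=0$, use the telescoping identity $x_{2N}=G_Nx_N+\sum_{t>N}G_t(\mathcal Bx)_t$, valid for every $x$. It gives
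\[
|\langle y,x_{2N}\rangle|\le\theta^{10}\|x\|+\theta^{-3/2}\|\mathcal Bx\|.
\]
By Cauchy--Schwarz, $\langle y,Ry\rangle\le\theta^{20}+\mu\theta^{-3}=2\theta^{20}$.

Thus $FRF\succeq\theta^3F$ and $\|R-FRF\|\le2\|R^{1/2}(I-F)\|\le3\theta^{10}$. The resolvent identity now yields
\begin{align}
\big\|R(R+\theta^5)^{-1}-F\big\|\le3\theta^5+\theta^2.
\end{align}
The entries of $\mathcal B$ are read directly from $\lambda$ and the record. Two applications of Corollary~\ref{cor:function} therefore estimate all the $F_j$, in parallel, within $3\theta^2$, with failure probability at most $\theta$.

It remains to choose bases. Put $F_0=p_0=0$ and $F_D=p_D=I$. Let $\Gamma$ have independent standard complex Gaussian entries, and let
\[
W=\sum(F_j-F_{j'})\,\Gamma\,(p_j-p_{j'}),
\]
where the sum is over the blocks $\{j'+1,\dots,j\}$. Then $u_{2N}^\dagger W$ is block diagonal, with standard Gaussian blocks. The distance from a column of a block to the span of its other columns is the modulus of a standard complex Gaussian. So, except with probability $O^*(\theta^{1/2})$, the singular values of $W$ are at least $\theta^{1/4}$; also $\|\Gamma\|\le\theta^{-1/4}$, by Markov's inequality.

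The unitary $u'=W(W^\dagger W)^{-1/2}$ has the required form. Sample $\Gamma$ to accuracy $\theta^2$ from a table, and apply Corollary~\ref{cor:function} to the function $\max\{x,\theta^{1/2}\}^{-1/2}$, whose Lipschitz constant is at most $\theta^{-3/4}$. The errors in $W$, $W^\dagger W$, and $u'$ are $O^*(\theta^{7/4})$, $O^*(\theta^{3/2})$, and $O^*(\theta^{1/2})$, respectively. The last is at most $\theta^{1/4}$.
\end{proof}

\subsection{Reset and exchange}

\begin{proof}[Proof of Theorem~\ref{thm:reset}]
Algorithm~\ref{alg:reset} consists of constantly many $\Log$-shallow steps, since $1/\theta$ is polynomial. Up to a negligible implementation error, the state after Step 4 is
\[
\sum_{e,z}a_{e,z}\,\mathcal K_e\psi\otimes\ket{e,z}.
\]
Here $e$ is the record, $\mathcal K_e=D^{-2N}K_{2N}\cdots K_1$, and $z$ ranges over basis states of the estimator's registers. The amplitudes $a_{e,z}$ do not depend on $\psi$.

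Call $(e,z)$ good if the conclusion of Lemma~\ref{lem:frame} holds, and fix a corresponding $u'$ for each good pair. The other pairs have total norm $O^*(\theta^{1/8})$. On good pairs, Step 5 applies $Q(u')^\dagger$ with error $O^*(\theta^{1/4})$. Since $Q(u'^\dagger u_{2N})$ commutes with $\Pi$, Lemma~\ref{lem:converge} shows that the output is within $O^*(\theta^{1/8})\le\delta$ of
\[
\sum_{(e,z)\text{ good}}a_{e,z}\,\Pi\,Q(u')^\dagger\mathcal K_e\psi\otimes\ket{e,z}.
\]
This is a contraction applied to $\psi$, and every operator in it acts on the Weyl factor alone. It therefore has the stated form.
\end{proof}

\begin{corollary}[Exchange]\label{cor:exchange}
Controlled on their common shape $\lambda\vdash k$, the following map is $\Log$-shallow:
\[
\Phi_{S,T}\otimes\Phi_{S',T'}\longmapsto\Phi_{S',T}\otimes\Phi_{S,T'}.
\]
\end{corollary}
\begin{proof}
Reset both registers, swap their ancillas, and undo both resets. In the ideal map of Theorem~\ref{thm:reset}, swapping the ancillas afterwards is the same as swapping the Weyl vectors beforehand. The circuit therefore exchanges the Weyl vectors, with clean ancillas and error $4\delta$. Now use \eqref{eq:embed}.
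\end{proof}

\section{The Fourier and Schur transforms}\label{sec:fourier}

We first prepare two special Fourier vectors. To control their signs we use a consequence of \eqref{eq:young}. If $S$ and $gS$ are standard, then $\bra{gS}\kappa_\lambda(g)\ket S$ is the product of the coefficients $\sqrt{1-r^{-2}}$ along a reduced word for $g$, because no proper subword represents $g$. In particular it is nonnegative.

\begin{lemma}[Seeds]\label{lem:seeds}
Controlled on the shapes, preparing each of the following vectors is $\Log$-shallow:
\begin{enumerate}[label=(\alph*)]
\item $\Phi_{\row(\lambda),\col(\lambda)}$;
\item $\Phi_{\row(\lambda),\col(\mu)^+}$, where $\lambda\vdash k+1$ is $\mu\vdash k$ with one box added.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\mathcal R$ be the row group of $\row(\lambda)$ and $\mathcal C$ the column group of $\col(\lambda)$. Let $g_0$ be the permutation with $g_0\col(\lambda)=\row(\lambda)$. Consider the Young symmetrizer state
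\[
y=(|\mathcal R||\mathcal C|)^{-1/2}\sum_{p\in\mathcal R,\,q\in\mathcal C}\sgn(q)\ket{pg_0q}.
\]
The product $g=pg_0q$ determines $q$, and hence $p$, in logspace. Indeed, $q(a)$ is the entry of $\col(\lambda)$ whose column is that of $a$ in $\col(\lambda)$ and whose row is that of $g(a)$ in $\row(\lambda)$. Thus $y$ is a unit vector with an $\Log$-shallow preparation.

The vector $y$ is invariant under $\mathcal R$ on the left and transforms by the sign under $\mathcal C$ on the right. By Young's rule, the first property allows only shapes that dominate $\lambda$, and the second only shapes dominated by $\lambda$. In $\mathrm{Sp}_\lambda$ each property singles out one line. By \eqref{eq:young} these lines are spanned by $\ket{\row(\lambda)}$ and $\ket{\col(\lambda)}$. So $y$ is a multiple of $\Phi_{\row(\lambda),\col(\lambda)}$. The coefficient of $\ket{g_0}$ is positive in the former and nonnegative in the latter, so they are equal.

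(b) Let $a$ be the entry of $\col(\lambda)$ in the added box, and let $g=\sigma_k\cdots\sigma_a$. This word is reduced, and $g\col(\lambda)=\col(\mu)^+$. It moves the added box past all boxes in later columns. In each such column, the content differences form an interval of integers $[x,x']$ with $x\ge2$, and distinct columns have distinct values of $x$. Since
\[
\prod_{r=x}^{x'}(1-r^{-2})=\frac{x-1}x\cdot\frac{x'+1}{x'}\ge1-\frac1x,
\]
the amplitude $\bra{\col(\mu)^+}\kappa_\lambda(g)\ket{\col(\lambda)}$ is positive, with square at least $\prod_{x=2}^{k+1}(1-1/x)=1/(k+1)$. Apply $P(g)$ to the state in (a), flag the second index $\col(\mu)^+$ using Theorem~\ref{thm:jm}, and apply Lemma~\ref{lem:post}.
\end{proof}

\begin{theorem}\label{thm:prepare}
The isometry $\ket{S,T}\mapsto\ket{S,T}\otimes\Phi_{S,T}$ is $\Log$-shallow.
\end{theorem}
\begin{proof}
Define the $\Log$-shallow isometry
\[
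\Delta_k:\C[S_{k+1}]\to\C[S_{k+1}]\otimes\C[S_k],\qquad\ket g\mapsto(k!)^{-1/2}\sum_{h\in S_k}\ket{gh^{-1}}\ket h.
\]
For $A\in\SYT(\lambda)$ and $B\in\SYT(\mu)$, expanding $\kappa_\lambda(gh)=\kappa_\lambda(g)\kappa_\lambda(h)$ gives
\begin{align}\label{eq:split}
\Delta_k\Phi_{A,B^+}=f_\mu^{-1/2}\sum_{U\in\SYT(\mu)}\Phi_{A,U^+}\otimes\Phi_{U,B}.
\end{align}

Let $\Omega$ apply $\Delta_{n-1},\Delta_{n-2},\dots,\Delta_1$ in turn, each to the newest register. It maps $\ket g$ to the uniform superposition of all $(g_n,\dots,g_1)$ with $g_k\in S_k$ and $g_n\cdots g_1=g$. Hence $\Omega$ is itself $\Log$-shallow: prepare $g_{n-1},\dots,g_1$ in parallel, and replace $g$ by $g(g_{n-1}\cdots g_1)^{-1}$.

Let $\lambda^k$ be the shape occupied by $1,\dots,k$ in $T$, and abbreviate $\row_k=\row(\lambda^k)$ and $\col_k=\col(\lambda^k)$. Iterating \eqref{eq:split} gives
\begin{align}\label{eq:chain}
\Omega\,\Phi_{\row_n,T}=\Big(\prod_{k<n}f_{\lambda^k}^{-1/2}\Big)\sum_{U_1,\dots,U_{n-1}}
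\Phi_{\row_n,U_{n-1}^+}\otimes\Phi_{U_{n-1},U_{n-2}^+}\otimes\cdots\otimes\Phi_{U_2,U_1^+}\otimes\Phi_{U_1,\col_1},
\end{align}
where $U_k\in\SYT(\lambda^k)$ and $U_k^+$ has shape $\lambda^{k+1}$.

We build the right side directly. By Lemma~\ref{lem:seeds}(b) and \eqref{eq:split}, we can prepare, for all $k<n$ in parallel, the pairs
\[
\Delta_k\Phi_{\row_{k+1},\col_k^+}=f_{\lambda^k}^{-1/2}\sum_{U_k}\Phi_{\row_{k+1},U_k^+}\otimes\Phi_{U_k,\col_k}.
\]
For each $2\le k\le n-1$ there are now two registers of shape $\lambda^k$. Apply Corollary~\ref{cor:exchange} to them, for all such $k$ at once:
\[
\Phi_{U_k,\col_k}\otimes\Phi_{\row_k,U_{k-1}^+}\longmapsto\Phi_{\row_k,\col_k}\otimes\Phi_{U_k,U_{k-1}^+}.
\]
Unprepare each $\Phi_{\row_k,\col_k}$ using Lemma~\ref{lem:seeds}(a). What remains is \eqref{eq:chain}, and undoing $\Omega$ gives $\Phi_{\row_n,T}$.

For general $S$, also prepare $\Phi_{\row_n,S}$ and invert the permutation to obtain $\Phi_{S,\row_n}$. An exchange turns $\Phi_{\row_n,T}\otimes\Phi_{S,\row_n}$ into $\Phi_{S,T}\otimes\Phi_{\row_n,\row_n}$. Unprepare the second factor by the case already proved.
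\end{proof}

\begin{theorem}\label{thm:fourier}
The tasks \task{Fourier} and \task{Schur} are $\Log$-shallow.
\end{theorem}
\begin{proof}
By \eqref{eq:embed}, Theorem~\ref{thm:jm} reads $T$ coherently from $\Phi_{S,T}$. Conjugated by inversion, it reads $S$. This implements $\Phi_{S,T}\mapsto\ket{S,T}\otimes\Phi_{S,T}$. Undoing Theorem~\ref{thm:prepare} leaves $\ket{S,T}$, which proves the first claim.

For the second, we use generalized phase estimation \cite{Harrow}. The isometry $\mathcal G\psi=(n!)^{-1/2}\sum_g\ket g\otimes P(g)^{-1}\psi$ satisfies
\begin{align}\label{eq:gpe}
\mathcal G\ket{S;w}=f_\lambda^{-1/2}\sum_{T\in\SYT(\lambda)}\Phi_{S,T}\otimes\ket{T;w}.
\end{align}
Apply $\mathcal G$ and then the Fourier transform. Move the label $S$ to an output register and write $\row(\lambda)$ in its place. Undoing the Fourier transform and $\mathcal G$ leaves $\ket S\otimes\ket{\row(\lambda);w}$.
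\end{proof}

\section{Logspace hardness}\label{sec:hard}

For the converse, we show that the number of rows of $\lambda$ reveals the number of connected components of a graph. We use the following bound of O'Donnell and Wright \cite{OW} for the Keyl--Werner estimator. If $\rho$ has dimension $d$ and sorted spectrum $\alpha$, then weak Schur sampling of $\rho^{\otimes N}$ satisfies
\begin{align}\label{eq:ow}
\E\|\lambda/N-\alpha\|_2^2\le d/N.
\end{align}

\begin{theorem}[Hardness]\label{thm:hard}
The task \task{Perm} reduces to \task{Weak}. The reduction only needs samples of $\lambda$ within total variation distance $1/4$, on pure product states whose local dimension is at most the number of registers.
\end{theorem}
\begin{proof}
It suffices to decide, for all $a,b\in[n]$ in parallel, whether $\pi_n\cdots\pi_1(a)=b$. On the $v=n(n+1)$ vertices $\{0,\dots,n\}\times[n]$, join $(t-1,i)$ to $(t,\pi_t(i))$ for all $t$ and $i$. This forms $n$ disjoint paths. Add an edge from $(0,a)$ to $(n,b)$. The graph has $n$ components if $\pi_n\cdots\pi_1(a)=b$, and $n-1$ otherwise. Repeat edges until their number $m\le2v$ is a power of two.

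Associate to an edge $\{x,y\}$ the state $(\ket x-\ket y)/\sqrt2$, in dimension $d<2v$. By (F1), this state can be prepared from the edge in constant depth. Its average over a uniform edge is $\rho=\mathcal L/(2m)$, where $\mathcal L$ is the graph Laplacian. The rank of $\rho$ is $v$ minus the number of components.

Every nonzero eigenvalue of $\mathcal L$ is at least $v^{-2}$. Indeed, a real unit eigenvector has an entry of modulus at least $v^{-1/2}$, and an entry of the opposite sign in the same component. Cauchy--Schwarz along a path between them gives the bound. So the nonzero eigenvalues of $\rho$ are at least $1/(4v^3)$.

Draw $N=640v^7$ independent edges and sample $\lambda$ on the product of their states. For an exact sample, the number of rows never exceeds the rank of $\rho$. By \eqref{eq:ow} and Markov's inequality, it is smaller with probability at most $16v^6d/N\le1/20$. An approximate sample therefore gives the number of components with probability at least $0.7$. Take the majority answer of $O(\log(n/\delta))$ parallel repetitions, using (F1).
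\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorems~\ref{thm:jm}, \ref{thm:evolve}, and~\ref{thm:fourier}, all the tasks are $\Log$-shallow, and so reduce to \task{Perm}.

Conversely, \task{Perm} reduces to \task{Weak} by Theorem~\ref{thm:hard}. The task \task{Weak} reduces to \task{JM} and to \task{Schur} by reading the shape of the tableau. It also reduces to \task{Fourier}, by \eqref{eq:gpe}: the inverse Fourier transform prepares the uniform superposition over $S_n$, and (F1) implements a single controlled permutation. Finally, \task{Perm} reduces to \task{Evolve} through the Hamiltonian in Corollary~\ref{cor:product}. For permutation matrices, each of its entries is a hard-wired weight times the result of an equality test. Padding with zeros meets the norm bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
A fan-out gate has a logarithmic-depth circuit of CNOT gates. A balanced tree of compositions solves \task{Perm} in depth $O(\log^2n)$. Together with Theorem~\ref{thm:main}, this gives (i).

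Our reductions preserve logarithmic depth, and they preserve constant depth with fan-out. So it suffices to prove (ii) and (iii) for \task{Perm}. A circuit for \task{Perm} gives circuits for all of $\Log$ by (F3). In the other direction, each output bit of \task{Perm} is in $\Log$, and parallel repetition followed by a majority vote reduces its error.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bql}]
By Fefferman and Remscrim \cite{FR}, a language in $\BQL$ is decided with bounded error by a unitary circuit on $O(\log n)$ qubits, whose polynomially many gates are computable from the input in logspace. Write the gates as matrices of polynomial dimension, apply Corollary~\ref{cor:product}, and measure the output qubit. With parallel repetition, this shows that the language is $\Log$-shallow, so it reduces to \task{Perm}. The two equivalences follow, since $\Log\subseteq\BQL$.
\end{proof}

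\begin{thebibliography}{99}
\small

\bibitem{ADJ} A.~Anshu, V.~K. Devabathini, and R.~Jain. Quantum communication using coherent rejection sampling. \emph{Phys. Rev. Lett.}, 119:120506, 2017.

\bibitem{BCH} D.~Bacon, I.~L. Chuang, and A.~W. Harrow. The quantum Schur and Clebsch--Gordan transforms: I. Efficient qudit circuits. \emph{SODA}, 2007.

\bibitem{Beals} R.~Beals. Quantum computation of Fourier transforms over symmetric groups. \emph{STOC}, 1997.

\bibitem{Anti} A.~Bene Watts, J.~Bostanci, M.~C. Caro, D.~Grier, S.~Liu, and G.~Mahajan. Anti-symmetrization is cheap and useful. arXiv:2610.06737, 2026.

\bibitem{BHPM} S.~Brahmachari, A.~Hulse, H.~D. Pfister, and I.~Marvian. Optimal qubit purification and unitary Schur sampling via random SWAP tests. arXiv:2508.05046, 2025.

\bibitem{BJPM} S.~Brahmachari, D.~Jakab, H.~D. Pfister, and I.~Marvian. Unitary Schur sampling of qudits via random SWAP tests: Hunt for antisymmetry. arXiv:2610.02103, 2026.

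\bibitem{BGO} C.~Bruinsma, D.~Grinko, and M.~Ozols. Quantum Fourier transform for the symmetric group. arXiv:2608.28569, 2026.

\bibitem{Burchardt} A.~Burchardt, J.~Fei, D.~Grinko, M.~Larocca, M.~Ozols, S.~Timmerman, and V.~Visnevskyi. High-dimensional quantum Schur transforms. arXiv:2509.22640, 2025.

\bibitem{CW} R.~Cleve and J.~Watrous. Fast parallel circuits for the quantum Fourier transform. \emph{FOCS}, 2000.

\bibitem{CM} S.~A. Cook and P.~McKenzie. Problems complete for deterministic logarithmic space. \emph{J. Algorithms}, 8:385--394, 1987.

\bibitem{FR} B.~Fefferman and Z.~Remscrim. Eliminating intermediate measurements in space-bounded quantum computation. \emph{STOC}, 2021.

\bibitem{FHS} M.~H. Freedman, M.~B. Hastings, and M.~Shokrian Zini. Symmetry protected quantum computation. \emph{Quantum}, 5:554, 2021.

\bibitem{Harrow} A.~W. Harrow. \emph{Applications of coherent classical communication and the Schur transform to quantum information theory}. PhD thesis, MIT, 2005.

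\bibitem{HS} P.~H{\o}yer and R.~\v{S}palek. Quantum fan-out is powerful. \emph{Theory of Computing}, 1:81--103, 2005.

\bibitem{HT} S.-H. Hung and M.-H. Tsai. Efficient quantum state identity testing. arXiv:2610.04597, 2026.

\bibitem{IL} N.~Immerman and S.~Landau. The complexity of iterated multiplication. \emph{Information and Computation}, 116:103--116, 1995.

\bibitem{Jackson} C.~S. Jackson. How to implement the generalized-coherent-state POVM via nonadaptive continuous isotropic measurement. arXiv:1903.02045, 2019.

\bibitem{JK} G.~James and A.~Kerber. \emph{The Representation Theory of the Symmetric Group}. Addison-Wesley, 1981.

\bibitem{KW} M.~Keyl and R.~F. Werner. Estimating the spectrum of a density operator. \emph{Phys. Rev. A}, 64:052311, 2001.

\bibitem{Kitaev} A.~Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

\bibitem{LMR} S.~Lloyd, M.~Mohseni, and P.~Rebentrost. Quantum principal component analysis. \emph{Nature Physics}, 10:631--633, 2014.

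\bibitem{NSY} B.~Nehoran, J.~Slote, and H.~Yuen. All unitaries have constant depth quantum circuits. arXiv:2609.40351, 2026.

\bibitem{OW} R.~O'Donnell and J.~Wright. Efficient quantum tomography. \emph{STOC}, 2016.

\bibitem{Peres} A.~Peres. Reversible logic and quantum computers. \emph{Phys. Rev. A}, 32:3266--3276, 1985.

\bibitem{Rosenthal} G.~Rosenthal. Query and depth upper bounds for quantum unitaries via Grover search. arXiv:2111.07992, 2021.

\bibitem{Shojaee} E.~Shojaee, C.~S. Jackson, C.~A. Riofr\'io, A.~Kalev, and I.~H. Deutsch. Optimal pure-state qubit tomography via sequential weak measurements. \emph{Phys. Rev. Lett.}, 121:130404, 2018.

\bibitem{TT} Y.~Takahashi and S.~Tani. Collapse of the hierarchy of constant-depth exact quantum circuits. \emph{Computational Complexity}, 25:849--881, 2016.

\bibitem{TaShma} A.~Ta-Shma. Inverting well conditioned matrices in quantum logspace. \emph{STOC}, 2013.

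\bibitem{NewQFT} An efficient quantum Fourier transform over the symmetric group. arXiv:2612.17325, 2026.

\bibitem{SU2} An efficient quantum Fourier transform over $SU(2)$. arXiv:2612.17727, 2026.

\end{thebibliography}
\end{document}
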